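\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\emax}{\varepsilon_{\max}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\begin{document}

\title{\huge FedADMM Revisited: A Short Convergence Proof via Quadratic Upper Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\texttt{FedADMM} is a primal-dual method for Federated Learning with partial participation and inexact local training. Gong, Li and Freris bound its average optimality gap by $\mathcal{O}(1/T)$ plus a multiple of the local tolerance. They assume $L$-smooth nonconvex losses whose sum is bounded below, selection probabilities bounded away from zero, a penalty $\rho>(1+\sqrt5)L$, and a server that tracks the mean of the augmented client models. We give a short proof based on one observation: up to residual errors, a selected client at least halves its distance to the minimizer of a quadratic upper model of the objective. The proof needs no virtual iterates, no balancing of primal descent against dual ascent, and no lemma bounding the potential from below. It yields the published inequality, with the same constants, whenever the initial dual variables match the negative local gradients to within the tolerance. The original proof uses this condition tacitly, and we show that the inequality can fail without it. Other initial dual variables, including zero, are covered by the same proof with an additional $\mathcal{O}(1/T)$ term.
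\end{abstract}

\section{Introduction}
In Federated Learning (FL), a server trains a model on data that remain with its clients. The clients hold dissimilar data, few of them take part in any round, and they solve their local problems only approximately. Gong, Li and Freris \cite{glf} proposed \texttt{FedADMM} for this setting. Their main theorem gives a rate for smooth nonconvex losses that assumes neither similar data nor bounded gradients.

The proof in \cite{glf} follows the augmented Lagrangian through the primal, dual and server steps. The dual step increases it, so a first lemma bounds the dual movement by the primal movement. A second lemma estimates the three steps and balances them. A third shows that the Lagrangian is bounded below. Progress is measured by the length of the next step, which idle clients do not take. Each client is therefore given a virtual update, and the optimality gap is then estimated in terms of these updates.

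In this paper, we use a potential that contains no dual variables. Each local model defines a quadratic that lies above the local loss, and the potential is the minimum of the sum of these quadratics. It is bounded below because the objective is. The gap between a quadratic and its loss is comparable to the squared distance from the local model. Up to residual errors, a selected client at least halves its distance to the minimizer, so its gap shrinks and the potential falls. The gain depends on the client's \emph{current} distance, which is known before the clients are drawn and directly controls the optimality gap.

\noindent\textbf{Contributions}:

All results assume $L$-smooth losses with a lower bounded sum, selection probabilities of at least $\pmin>0$, and a server model equal to the mean of the augmented client models.
\begin{itemize}
\item We derive the bound of \cite[Theorem 1]{glf} from one short lemma, with the same constants and the same range $\rho>(1+\sqrt5)L$, under the condition on the initial residuals that the proof in \cite{glf} relies on.
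\item We show that the bound is false in general for the zero dual initialization specified in \cite{glf}. Our proof covers that initialization with an extra $\mathcal{O}(1/T)$ term.
\item The same argument gives a sharper bound for all $\rho>3L$. When all selection probabilities are equal, its error floor does not depend on the participation rate.
\end{itemize}

\section{Related work}
The analysis in \cite{glf} adapts that of Hong, Luo and Razaviyayn \cite{hlr} for nonconvex consensus ADMM. Zhou and Li \cite{zl} and, recently, Li et al.\ \cite{mi} also bound the dual increments and then prove descent of a modified augmented Lagrangian. They allow penalties of at least $3L$, but use geometrically decreasing tolerances and require every client to be selected within a bounded window. Both initialize the dual variables at the negative local gradients.

Themelis and Patrinos \cite{tp} obtain tight parameter ranges for exact, deterministic ADMM through the Douglas--Rachford envelope. \texttt{FedDR} \cite{feddr} is a randomized inexact Douglas--Rachford method, and Wang, Marella and Anderson \cite{wma} transfer its guarantee to federated ADMM. That route reaches $\rho>2L$, so we claim no record for the range of $\rho$. It rests on the full analysis of \cite{feddr} and uses different measures of inexactness and stationarity. \texttt{FedDyn} \cite{feddyn} and its relative-error extension \cite{rec} use the standard fact, also used here, that dual variables track local gradients. They have a different server rule under partial participation and are analyzed for uniform sampling.

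Our technique comes from Finito/MISO \cite{finito,miso}. Measuring progress by the gaps of upper models is Mairal's argument \cite{miso}. The closest work is that of Latafat, Themelis and Patrinos \cite{ltp}. Our potential is their forward-backward envelope for the consensus problem. For Finito/MISO they prove a two-sided model bound and a pathwise descent inequality \cite[Lemmas 2.3 and 2.5]{ltp}. It is also known that this envelope is the augmented Lagrangian with negative gradients as multipliers \cite{tp,ltp}. What we add is the contraction estimate (\ref{contract}), taken about a shifted server model, which extends their argument to inexact \texttt{FedADMM}. Our proofs invoke none of the cited results.

\section{Algorithm}
We keep the notation of \cite{glf}. There are $m$ clients, and the goal is to minimize $\sum_{i=1}^m f_i(\theta)$ over $\theta\in\mathbb{R}^d$.

\subsection{The Algorithm: \texttt{FedADMM}}
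The server holds $\theta$. Client $i$ holds a model $w_i$ and a dual variable $y_i$, which form the augmented model $u_i=w_i+y_i/\rho$. Let $\Lag=\sum_i\Lag_i$, where
\[
\Lag_i(w_i,y_i,\theta)=f_i(w_i)+\langle y_i,w_i-\theta\rangle+\tfrac{\rho}{2}\norm{w_i-\theta}^2 .
\]
In round $t$ a set $S^t\subseteq[m]$ is drawn. Each $i\in S^t$ uses any local solver to produce a pair satisfying
\begin{gather}
\norm{\nabla_{w_i}\Lag_i(w_i^{t+1},y_i^t,\theta^t)}^2\le\varepsilon_i,\label{primal}\\
y_i^{t+1}=y_i^t+\rho(w_i^{t+1}-\theta^t).\label{dual}
\end{gather}
The other clients keep their variables. With the step size $\eta=|S^t|/m$ of \cite[Theorem 1]{glf}, the server sets
\[
\theta^{t+1}=\theta^t+\tfrac1m\textstyle\sum_{i\in S^t}(u_i^{t+1}-u_i^t).
\]
We allow any fixed starting point with $\theta^0=\frac1m\sum_iu_i^0$. This includes the \emph{zero start} $w_i^0=\theta^0$, $y_i^0=0$ of \cite{glf}. By induction,
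\begin{equation}
\theta^t=\tfrac1m\textstyle\sum_{i=1}^m\big(w_i^t+\tfrac1\rho y_i^t\big)\quad\text{for all }t\ge0.\label{mean}
\end{equation}

\subsection{Connections with Existing Work}
Define the quadratic models and the potential
\begin{gather*}
Q_i(w,x)=f_i(w)+\langle\nabla f_i(w),x-w\rangle+\tfrac\rho2\norm{x-w}^2,\\
M^t=\min_x\textstyle\sum_{i=1}^mQ_i(w_i^t,x).
\end{gather*}
Define also the \emph{residuals} $e_i^t=\nabla f_i(w_i^t)+y_i^t$, their mean $\bar e^t$, and $\norm{e^t}^2=\sum_i\norm{e_i^t}^2$. By (\ref{mean}), the minimizer in $M^t$ is
\begin{equation}
z^t=\tfrac1m\textstyle\sum_{i=1}^m\big(w_i^t-\tfrac1\rho\nabla f_i(w_i^t)\big)=\theta^t-\tfrac1\rho\bar e^t .\label{z}
\end{equation}
Finito/MISO moves each selected $w_i$ exactly to $z^t$. We will see that \texttt{FedADMM} moves it close enough. When all residuals vanish, $z^t=\theta^t$ and $M^t$ equals the augmented Lagrangian. In general, working at $z^t$ confines the effect of inexactness on the descent argument to one triangle inequality.

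\section{Analysis}
The assumptions are those of \cite{glf}.

\noindent\textbf{Assumption 1}. Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

\noindent\textbf{Assumption 2}. $\sum_if_i(x)\ge f^\star>-\infty$ for all $x\in\mathbb{R}^d$.

\noindent\textbf{Assumption 3}. Given the past, each client belongs to $S^t$ with probability in $[\pmin,\pmax]$, where $\pmin>0$.

The upper bound is no restriction, since $\pmax=1$ is allowed. The probabilities may depend on the history, and selections may be correlated across clients. A superscript $t$ on $\Lag$ or its gradients denotes evaluation at the iterates of round $t$. The optimality gap of \cite{glf} is
\[
V^t=\norm{\nabla_\theta\Lag^t}^2+\textstyle\sum_{i=1}^m\big(\norm{\nabla_{w_i}\Lag^t}^2+\norm{w_i^t-\theta^t}^2\big).
\]
Let $\emax=\max_i\varepsilon_i$. The amount by which the initial residuals exceed the tolerance is
\[
R=\textstyle\sum_{i=1}^m\max\{\norm{e_i^0}^2-\emax,\,0\}.
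\]

\noindent\textbf{Theorem 1}. Suppose that Assumptions 1--3 hold, $\eta=|S^t|/m$, $\theta^0=\frac1m\sum_iu_i^0$ and $\rho>(1+\sqrt5)L$. Put
\begin{gather*}
c_1=\pmin\big(\tfrac{\rho-2L}{2}-\tfrac{2L^2}{\rho}\big),\\
c_2=3(L^2+\rho^2)+2\big(1+\tfrac{2L^2}{\rho^2}\big),\\
c_3=3+\tfrac{16}{\rho^2}+\tfrac{c_2}{c_1}\cdot\tfrac{\rho+16L}{2L\rho},\qquad
c_4=\tfrac{c_2}{2Lc_1}+\tfrac{c_3}{\pmin}.
\end{gather*}
Then, for every $T\ge1$,
\begin{align}
\tfrac1{mT}\sum_{t=0}^{T-1}\E[V^t]&\le\tfrac1{mT}\tfrac{c_2}{c_1}\big(\Lag^0-f^\star+\tfrac m{2L}\emax\big)\nonumber\\
&\quad+c_3\emax+\tfrac{c_4R}{mT}.\label{thm1}
\end{align}
In particular, if $\norm{e_i^0}^2\le\varepsilon_i$ for all $i$, then $R=0$ and (\ref{thm1}) is exactly the inequality of \cite[Theorem 1]{glf}.

\smallskip
The argument produces the following sharper bound. Theorem 1 restates it in the constants of \cite{glf}.

\smallskip
\noindent\textbf{Theorem 2}. Suppose that Assumptions 1--3 hold, $\eta=|S^t|/m$, $\theta^0=\frac1m\sum_iu_i^0$ and $\rho>3L$. For $T\ge1$ put
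\[
\mu=\rho-L,\quad\alpha=\tfrac\mu2-\tfrac{2L^2}\mu>0,\quad\bar\varepsilon=\emax+\tfrac{R}{\pmin mT}.
\]
Then $\frac1{mT}\sum_{t=0}^{T-1}\E[V^t]$ is at most
\begin{equation}
2(1+\rho^2)\Big[\frac{M^0-f^\star}{\alpha\pmin mT}+\Big(\frac{8\pmax}{\alpha\mu\pmin}+\frac1{\rho^2}\Big)\bar\varepsilon\Big].\label{thm2}
\end{equation}

\noindent\textbf{Remark 1} (The term in $R$ cannot be dropped): The theorem in \cite{glf} has no such term, and its proof specifies the zero start. However, Lemmas 1 and 3 of \cite{glf} use $\norm{e_i^t}^2\le\varepsilon_i$ also for clients that have not yet been selected. This amounts to assuming $\norm{e_i^0}^2\le\varepsilon_i$, and without it the published inequality is false.

To see this, take $m=2$, $d=1$, $f_{1,2}(x)=\frac L2x^2\pm gx$, and the zero start at $\theta^0=0$. Then $\Lag^0=f^\star=0$ and $e_{1,2}^0=\pm g$. Select each client with probability $p\in(0,1]$, independently of the past. With probability $(1-p)^t$, a client has not moved before round $t$. Since $e_i^t=\nabla_{w_i}\Lag^t-\rho(w_i^t-\theta^t)$, the Cauchy--Schwarz inequality gives $V^t\ge\norm{e^t}^2/(1+\rho^2)$. Hence
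\[
\tfrac1{mT}\sum_{t=0}^{T-1}\E[V^t]\ge\frac{g^2}{1+\rho^2}\cdot\frac{1-(1-p)^T}{pT}.
\]
For any fixed $T$, $\rho$, $p$ and $\emax$, this is unbounded in $g$, while the published bound does not depend on $g$.

One can always arrange $R=0$ by setting $y_i^0=-\nabla f_i(w_i^0)$ and computing $\theta^0$ from (\ref{mean}), as in \cite{zl}. For the zero start, $R\le\sum_i\norm{\nabla f_i(\theta^0)}^2$, so the rate $\mathcal{O}(1/T)$ and the floor $c_3\emax$ of \cite{glf} both survive.

\smallskip
\noindent\textbf{Remark 2} (Dependence on participation): Fix $L$ and $\rho$. If $\pmin=\pmax=p$, the floor in (\ref{thm2}) is $\mathcal{O}(\emax)$, compared with $\mathcal{O}(\emax/p)$ in \cite{glf}. The term in $R$ is then $\mathcal{O}(R/(pmT))$, which matches the example above for $T\ge1/p$. For unequal probabilities, that term carries the factor $\pmax/\pmin^2$. Proposition 1 in Section \ref{proof} lowers this factor to $1/\pmin$, with different constants.

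\smallskip
Table \ref{comp} lists what replaces each part of the original proof.

\begin{table}[t]
\caption{The two proofs of the convergence bound.}
\label{comp}
\centering
\begin{tabular}{p{0.2\columnwidth}p{0.32\columnwidth}p{0.3\columnwidth}}
\hline\hline
Step & Proof in \cite{glf} & This paper\\
\hline
Descent & Lemmas 1 and 2: primal, dual and server estimates & Lemma 1: one contraction estimate\\
Lower bound & Lemma 3 & Immediate from $Q_i\ge f_i$\\
Sampling & Virtual updates of all clients & Current distances only\\
Bound on $V^t$ & Virtual updates, smoothness and Lemma 1 & Substitution of (\ref{z})\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For $\rho>3L$ and $\eta=|S^t|/m$, \texttt{FedADMM} can be analyzed as an incremental majorization-minimization method whose selected clients land near the minimizer of the current upper model. One contraction estimate then gives the theorem of Gong, Li and Freris with its original constants, under the initial condition that their proof needs. The same estimate supplies the term that must be added when this condition fails.

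\section{Full proof}\label{proof}
Throughout, the hypotheses of Theorem 2 hold. We use $\norm{v+v'}^2\le2\norm v^2+2\norm{v'}^2$ without comment.

By Assumption 1, $f_i(x)$ differs from its linearization at $w$ by at most $\frac L2\norm{x-w}^2$. Since $\rho>3L$ gives $\frac{\rho+L}2\le\mu$,
\begin{equation}
\tfrac\mu2\norm{x-w}^2\le Q_i(w,x)-f_i(x)\le\mu\norm{x-w}^2.\label{gap}
\end{equation}
In particular, $M^t\ge\sum_if_i(z^t)\ge f^\star$.

By (\ref{dual}), the gradient in (\ref{primal}) equals $e_i^{t+1}$. Thus $\norm{e_i^t}^2\le\emax$ once client $i$ has been selected, and $e_i^t=e_i^0$ until then. A client misses the first $t$ rounds with probability at most $(1-\pmin)^t$, so
\begin{equation}
\textstyle\sum_{t=0}^{T-1}\E\norm{e^t}^2\le mT\emax+R/\pmin=mT\bar\varepsilon.\label{res}
\end{equation}

\noindent\textbf{Lemma 1}: For every realization of $S^t$,
\begin{align*}
M^{t+1}\le M^t&-\alpha\textstyle\sum_{i\in S^t}\norm{w_i^t-z^t}^2\\
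&+\tfrac4\mu\textstyle\sum_{i\in S^t}\big(\emax+\norm{e_i^t-\bar e^t}^2\big).
\end{align*}
\textit{Proof}: For $i\in S^t$, let $a_i=\norm{w_i^t-z^t}$, $b_i=\norm{w_i^{t+1}-z^t}$ and $\xi_i=e_i^{t+1}-(e_i^t-\bar e^t)$. By (\ref{dual}) and (\ref{z}),
\begin{align}
\rho(w_i^{t+1}-z^t)&=y_i^{t+1}-y_i^t+\bar e^t\nonumber\\
&=\nabla f_i(w_i^t)-\nabla f_i(w_i^{t+1})+\xi_i.\label{step}
\end{align}
Taking norms gives $\rho b_i\le L(a_i+b_i)+\norm{\xi_i}$, that is,
\begin{equation}
\mu b_i\le La_i+\norm{\xi_i}.\label{contract}
\end{equation}
This is the contraction, since $L/\mu<1/2$. Now bound the minimum $M^{t+1}$ by the value at $z^t$. Only the selected models have changed, so (\ref{gap}) and (\ref{contract}) give
\begin{align*}
M^{t+1}-M^t&\le\textstyle\sum_{i\in S^t}\big(Q_i(w_i^{t+1},z^t)-Q_i(w_i^t,z^t)\big)\\
&\le\textstyle\sum_{i\in S^t}\big(\mu b_i^2-\tfrac\mu2a_i^2\big)\\
&\le\textstyle\sum_{i\in S^t}\big(-\alpha a_i^2+\tfrac2\mu\norm{\xi_i}^2\big).
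\end{align*}
Finally, $\norm{\xi_i}^2\le2\emax+2\norm{e_i^t-\bar e^t}^2$. \QEDB

\smallskip
\noindent\textit{Proof of Theorem 2}: Let $A^t=\sum_{i=1}^m\norm{w_i^t-z^t}^2$, and recall that $\sum_i\norm{e_i^t-\bar e^t}^2+m\norm{\bar e^t}^2=\norm{e^t}^2$. In both sums of Lemma 1, the summands are nonnegative and known before $S^t$ is drawn. Sum the lemma over $t<T$, use $M^T\ge f^\star$, and take expectations. Assumption 3 and (\ref{res}) give
\begin{equation}
\alpha\pmin\textstyle\sum_{t=0}^{T-1}\E[A^t]\le M^0-f^\star+\tfrac{8\pmax}\mu mT\bar\varepsilon.\label{sum}
\end{equation}
By (\ref{mean}), $\nabla_\theta\Lag^t=0$. By (\ref{z}),
\begin{align*}
\nabla_{w_i}\Lag^t&=\rho(w_i^t-z^t)+(e_i^t-\bar e^t),\\
w_i^t-\theta^t&=(w_i^t-z^t)-\bar e^t/\rho.
\end{align*}
Hence $V^t\le2(1+\rho^2)\big(A^t+\norm{e^t}^2/\rho^2\big)$. Together with (\ref{res}) and (\ref{sum}), this gives (\ref{thm2}). \QEDB

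\smallskip
\noindent\textit{Proof of Theorem 1}: Since $1+\sqrt5>3$, Theorem 2 applies, and we take $\pmax=1$. It remains to compare initial values and constants. By definition,
\begin{equation}
\Lag_i(w_i^t,y_i^t,x)=Q_i(w_i^t,x)+\langle e_i^t,w_i^t-x\rangle.\label{LQ}
\end{equation}
Let $N=\sum_iQ_i(w_i^0,\theta^0)-f^\star$. Then $N\ge M^0-f^\star$, and $N\ge\frac\mu2\sum_i\norm{w_i^0-\theta^0}^2$ by (\ref{gap}). Using (\ref{LQ}), Young's inequality and $\norm{e^0}^2\le m\emax+R$,
\begin{align*}
\Lag^0-f^\star+\tfrac{m\emax+R}{2L}&\ge N-\tfrac L2\textstyle\sum_i\norm{w_i^0-\theta^0}^2\\
&\ge\big(1-\tfrac L\mu\big)N\ge\tfrac{\rho-2L}\mu(M^0-f^\star).
\end{align*}
The range of $\rho$ gives $c_1>0$. Applying $\rho(\rho-2L)\le\mu^2$ twice,
\[
\tfrac{c_1}{\pmin}\le\tfrac{\rho-2L}2-\tfrac{2L^2(\rho-2L)}{\mu^2}=\tfrac{\alpha(\rho-2L)}\mu\le\tfrac{\alpha\mu}\rho.
\]
Also $2(1+\rho^2)\le c_2$. The first term of (\ref{thm2}) is therefore at most $\frac1{mT}\frac{c_2}{c_1}\big(\Lag^0-f^\star+\frac{m\emax+R}{2L}\big)$. The coefficient of $\bar\varepsilon$ is at most $\frac{c_2}{c_1}\cdot\frac8\rho+2+\frac2{\rho^2}\le c_3$. Substituting $\bar\varepsilon$ gives (\ref{thm1}). \QEDB

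\smallskip
Both theorems are now proved. The following variant is used only in Remark 2.

\smallskip
\noindent\textbf{Proposition 1}. Under the hypotheses of Theorem 2, and with $\kappa=\frac{11}\mu+\frac2\alpha$, the average $\frac1{mT}\sum_{t=0}^{T-1}\E[V^t]$ is at most
\[
\frac{2(1+2\rho^2)}{\alpha\pmin}\Big[\frac{\Lag^0-f^\star+\kappa R}{mT}+\kappa\emax\Big]+2\bar\varepsilon .
\]
\textit{Proof}: We repeat the argument at $\theta^t$. Let $a_i=\norm{w_i^t-\theta^t}$, $b_i=\norm{w_i^{t+1}-\theta^t}$ and $\delta_i=\max\{\norm{e_i^t},\norm{e_i^{t+1}}\}$, suppressing the index $t$. For $i\in S^t$, subtracting $\bar e^t$ from (\ref{step}) and taking norms gives $\mu b_i\le La_i+2\delta_i$. By (\ref{mean}), $\theta^{t+1}$ minimizes $\sum_i\Lag_i(w_i^{t+1},y_i^{t+1},\cdot)$. Hence (\ref{gap}) and (\ref{LQ}) give
\begin{align*}
\Lag^{t+1}-\Lag^t&\le\textstyle\sum_{i\in S^t}\big(\mu b_i^2-\tfrac\mu2a_i^2+\delta_i(a_i+b_i)\big)\\
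&\le\textstyle\sum_{i\in S^t}\big(-\alpha a_i^2+2\delta_ia_i+\tfrac{10}\mu\delta_i^2\big)\\
&\le\textstyle\sum_{i\in S^t}\big(-\tfrac\alpha2a_i^2+(\tfrac{10}\mu+\tfrac2\alpha)\delta_i^2\big).
\end{align*}
They also give $\Lag^T\ge f^\star-\frac{\norm{e^T}^2}{2\mu}\ge f^\star-\frac{m\emax+R}{2\mu}$. Each initial residual enters only at the first selection of its client, so $\sum_{t<T}\sum_{i\in S^t}\delta_i^2\le mT\emax+R$. Summing and taking expectations,
\[
\tfrac{\alpha\pmin}2\textstyle\sum_{t<T}\sum_{i=1}^m\E[a_i^2]\le\Lag^0-f^\star+\kappa(mT\emax+R).
\]
The claim follows from $V^t\le(1+2\rho^2)\sum_ia_i^2+2\norm{e^t}^2$ and (\ref{res}). \QEDB

\end{document}
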